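\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.}~}{\hfill$\Box$\medskip}

\begin{document}
\parskip 2pt

\title{On stable contract networks\\ with linear and Plott preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable systems of contracts in a hypergraph whose vertices (agents) are of two sorts. The agents of a given set $L$ rank their acceptable contracts linearly and sign at most one. The other agents have arbitrary \emph{path independent} choice functions. We assume that $L$ is \emph{thin}; this holds, for instance, when any two agents of $L$ have at most one contract in common.

Under this assumption we prove that a stable system exists for all such preferences if and only if every odd cycle of the hypergraph has a \emph{chord} in $L$. The condition can be tested in polynomial time. The proof brings together the two classical sources of stability, Scarf's lemma and Tarski's theorem. It rests on a theorem about gluing markets at two agents and on the three-in-a-tree theorem of Chudnovsky and Seymour.
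\end{abstract}

\section{Introduction}

The parties to an agreement are often of quite different kinds. A person usually takes one job or joins one team, and needs only to rank the offers. A firm signs many agreements at once, and its interest in each of them depends on what else is available. An agreement may involve several persons and several firms. Suppose that we know who can make an agreement with whom, but do not know anybody's preferences. When can we be sure that a stable system of agreements exists?

Danilov and Karzanov~\cite{DK} proposed a general model for such questions. In it the agents are the vertices of a hypergraph, the contracts are its edges, and preferences are given by path independent (Plott) choice functions. They reduced such preferences to weak orders. Since stable systems may be absent, they also introduced a weaker notion, meta-stability, for which existence is guaranteed. They pointed out that the existence of stable systems depends on the `geometry' of the hypergraph. This dependence is our subject.

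Since the work of Gale and Shapley~\cite{GS}, two general methods have been used to establish stability. The first one, developed by Kelso and Crawford~\cite{KC}, Roth~\cite{R} and Fleiner~\cite{F}, is based on monotonicity and Tarski's fixed point theorem. It allows arbitrary Plott functions, but asks for a two-sided market. The second one is based on Scarf's lemma~\cite{AF,AH,BF} and yields the theorem of Boros and Gurvich~\cite{BG} on kernels in perfect graphs. It allows multilateral contracts forming any normal hypergraph, but asks for linear orders. Neither method applies directly when both features are present. Odd cycles destroy the division into two sides. And a Plott function may give up many contracts for a single new one, so it obeys no capacity constraint of the kind used in Scarf's lemma.

Other conditions on the structure of a market are also known. Bando and Hirai~\cite{BH} consider acyclic structures in a model with transfers. Huang~\cite{H} regards each team that a firm may hire as one edge and requires the resulting hypergraph to be balanced. This admits complementarities, but excludes even a firm that would hire any two of three workers.

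Our main result (Theorem~\ref{main}) is an exact criterion for the mixed situation. It makes one assumption, that the set $L$ of linear agents is \emph{thin}. Roughly, two agents of $L$ should not meet in two different coalitions. Nothing is assumed about the sizes of contracts or about the remaining agents. Then stability is guaranteed if and only if every odd cycle has a \emph{chord}, that is, an agent of $L$ who takes part in three of its contracts, or in two non-consecutive ones. The criterion includes the existence theorem for two-sided markets and the one for normal hypergraphs in which two edges share at most one vertex. Both of these are used in the proof.

The proof has two further ingredients. The first says that two markets which are stable against every bilateral `test' can be glued at two linear agents (Section~4). The second says that, after a preliminary reduction, a multilateral contract can be cut off from any non-linear agent by removing two agents (Appendix~A). We derive it from the three-in-a-tree theorem~\cite{CS}. Section~6 discusses the limits of the result.

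\section{Basic definitions and settings}

We use the terminology of~\cite{DK}. A hypergraph $H=(I,C)$ consists of finite sets of \emph{agents} and \emph{contracts}. A contract $c$ has a nonempty set $P(c)\subseteq I$ of participants. It is \emph{autarkic} if $|P(c)|=1$, \emph{binary} if $|P(c)|=2$, and \emph{large} if $|P(c)|\ge3$. Two contracts \emph{meet} if they have a common participant, and are \emph{parallel} if they have the same participants. For $S\subseteq C$, we write $S(i)=\{c\in S\colon i\in P(c)\}$.

The \emph{intersection graph} of $H$ has vertex set $C$, two contracts being adjacent when they meet. The \emph{incidence graph} $\Gamma$ has vertex set $I\cup C$ and joins each contract to its participants. Paths and separation refer to $\Gamma$ unless stated otherwise.

A choice function (CF) $f$ selects a subset $f(A)$ from each menu $A$. It is a \emph{Plott function} if $f(A\cup B)=f(f(A)\cup B)$ for all $A,B$. It is \emph{linear} if there is a linearly ordered set of \emph{acceptable} contracts such that $f(A)$ consists of the best acceptable element of $A$, and is empty if there is none. A hypergraph equipped with a Plott function $f_i$ on each set $C(i)$ will be called a \emph{market}. When contracts are deleted from a market, the CFs are restricted to the remaining ones.

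Given $S\subseteq C$, we say that $i$ \emph{signs} the contracts of $S(i)$, and that $i$ \emph{rejects} a contract $b\in C(i)-S$ if $b\notin f_i(S(i)\cup b)$.\medskip

\noindent\textbf{Definition.} A system $S\subseteq C$ is \emph{stable} if $f_i(S(i))=S(i)$ for all $i$, and every contract outside $S$ is rejected by one of its participants.\medskip

Here are the two classical results mentioned above.

\begin{theorem}[\cite{R,F}]\label{tarski}
A market whose hypergraph is a bipartite graph, possibly with parallel edges, has a stable system.
\end{theorem}

\begin{theorem}[\cite{BG,AH,BF}]\label{scarf}
Suppose that $H$ is \emph{normal}: its intersection graph is perfect, and any family of pairwise meeting contracts has a common participant. If all CFs are linear, then there is a stable system.
\end{theorem}

Now fix a set $L\subseteq I$, whose members are called \emph{linear agents}, and put $J=I-L$.\medskip

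\noindent\textbf{Definition.} The pair $(H,L)$ is \emph{solvable} if a stable system exists whenever the agents of $L$ have linear CFs and those of $J$ have Plott functions.\medskip

\noindent\textbf{Definition.} The set $L$ is \emph{thin} if any two distinct contracts with two common participants in $L$ are parallel and have no participants in $J$.\medskip

In particular, $L$ is thin if any two of its agents have at most one common contract.

A \emph{cycle} of length $k\ge3$ consists of distinct contracts $c_1,\dots,c_k$ and distinct agents $i_1,\dots,i_k$ with $i_s\in P(c_s)\cap P(c_{s+1})$, the indices being taken modulo $k$. A \emph{chord} of the cycle is an agent of $L$ who participates in at least three of its contracts, or in two non-consecutive ones. A chord may or may not be among $i_1,\dots,i_k$.\medskip

\noindent\textbf{Example 1.} Let $L=\{1,\dots,5\}$ and $J=\{j,j'\}$. Take the contracts
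$$
\{1,2,3\},\ \{1,j\},\ \{j,4\},\ \{4,3\},\ \{3,5\},\ \{5,j'\},\ \{j',2\},
$$
each in any number of parallel copies. The set $L$ is thin. In the order listed, the contracts form a cycle of length 7. Up to the choice of copies, this is the only odd cycle, and agent 3 is a chord of it. By the theorem below, the pair is solvable. It is no longer solvable if agent 3 is moved to $J$.

\section{The chord theorem}

\begin{theorem}\label{main}
Let $L$ be thin. The pair $(H,L)$ is solvable if and only if every odd cycle of $H$ has a chord.
\end{theorem}

\emph{Necessity.} This part does not use thinness. Take an odd cycle without chords, and let nobody ever choose a contract outside it. A linear agent has at most two contracts of the cycle. If he has two, they are of the form $c_s,c_{s+1}$, and we let him accept both and prefer $c_{s+1}$. If he has one, he accepts it. An agent of $J$ chooses all contracts of the cycle offered to him, except that $i_s$ drops $c_s$ in the presence of $c_{s+1}$. These are Plott functions. A stable system would contain $c_s$ exactly when it does not contain $c_{s+1}$, which is impossible for odd $k$.\medskip

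For sufficiency we pass to markets of a special form. A \emph{hole} is a cyclic sequence of $k\ge3$ distinct contracts in which two contracts meet if and only if they are consecutive, and no agent participates in three of them. (The last requirement matters only for $k=3$.) A contract of a hole meets its two neighbors in different agents, and a hole contains no two parallel contracts.\medskip

\noindent\textbf{Definition.} A market with a partition $I=L\sqcup J$ is \emph{standard} if:
\begin{itemize}
\item[\textbf{N1.}] each agent of $L$ has a linear CF for which all his contracts are acceptable;
\item[\textbf{N2.}] any two contracts with two common participants are parallel;
\item[\textbf{N3.}] each contract of an agent of $J$ is binary, has its other participant in $L$, and is parallel to no other contract;
\item[\textbf{N4.}] there is no hole of odd length.
\end{itemize}

\begin{theorem}\label{standard}
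Every standard market has a stable system.
\end{theorem}

This is proved in Section~5. Let us deduce the rest of Theorem~\ref{main} from it.\medskip

\emph{Sufficiency.} Let the CFs be given. A contract unacceptable to a linear participant is always rejected, so we may delete such contracts. Next we \emph{subdivide} each pair $(j,c)$ with $j\in J\cap P(c)$, by a variant of a device from~\cite{CF}. Introduce two linear agents $u,v$, two contracts $x,x'$ between $u$ and $v$, and a contract $y$ between $v$ and $j$. In the contract $c$, replace $j$ by $u$. Agent $j$ treats $y$ as he treated $c$, and the new orders are
$$
x>_u c>_u x',\qquad x'>_v y>_v x.
$$

The new market satisfies \textbf{N1} and \textbf{N3}, and thinness gives \textbf{N2}. Suppose that it has an odd hole. New contracts can occur in it only in segments of the form $c,x,y,\bar y,\bar x,\bar c$, which come from two pairs $(j,c)$ and $(j,\bar c)$. (Here $x$ and $\bar x$ may be replaced by their parallel copies.) Each $j$ gives at most one such segment. Deleting the four middle contracts of each segment, we obtain an odd cycle of $H$; its length is not 1, because $c\ne\bar c$. An old linear agent has at most two contracts in the hole, and these are consecutive. So the cycle has no chord, contrary to the hypothesis. This proves \textbf{N4}.

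Let $S$ be a stable system of the new market, and consider a subdivided pair. If $S$ contains $x$ or $x'$, then it contains neither $c$ nor $y$. Otherwise $x$ must be rejected by $v$, and $x'$ by $u$, so $S$ contains both $y$ and $c$. Thus $c\in S$ if and only if $y\in S$. Further, if $u$ rejects $c$, then $x\in S$. In this case $v$ does not reject $y$, so $j$ does. It follows that the old contracts in $S$ form a stable system of the original market. \hfill$\Box$

\begin{corollary}\label{cor}
Let $L$ be thin.
\begin{itemize}
\item[\rm(a)] The solvability of $(H,L)$ can be decided in polynomial time.
\item[\rm(b)] If $(H,L)$ is not solvable, then stability already fails for some preferences under which each agent of $J$ is a union of linear subagents with pairwise disjoint sets of contracts.
\end{itemize}
\end{corollary}

\begin{proof}
The CFs in the proof of necessity have the form required in (b). For (a), subdivide $H$ without deleting any contracts. We have seen that the chord condition implies \textbf{N4} for the result, that \textbf{N4} implies solvability, and that solvability implies the chord condition. So it suffices to test \textbf{N4}. Holes of length 3 are found by enumeration. In their absence, \textbf{N4} holds if and only if the intersection graph is perfect (see Lemma~\ref{basic} below), and this can be tested in polynomial time~\cite{CCLSV}.
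\end{proof}

\noindent\textbf{Remark.} The reduction in~\cite{DK} splits an agent into subagents who all receive copies of his contracts, and this produces ties. Assertion (b) says that, for the question of guaranteed existence with $L$ thin, it is enough to distribute the contracts among linear subagents.

\section{Gluing markets at two agents}

In this section all contracts of a linear agent are acceptable to him. Let $M_1$ and $M_2$ be markets with no common contracts and exactly two common agents $m$ and $w$, both linear. A \emph{sum} $M_1+M_2$ is their union, in which the two orders of $m$ are merged in some way into one linear order, and likewise for $w$. A market is \emph{elementary} if its only agents are $m$ and $w$.

\begin{theorem}\label{glue}
Suppose that all sums $M_1+E$ and $M_2+E$ with an elementary market $E$ have stable systems. Then every sum $M_1+M_2$ has a stable system.
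\end{theorem}

\begin{proof}
We will find an elementary market that can stand in for $M_1$. First add to $M_2$ an autarkic contract for $m$ and one for $w$, worse than all their other contracts. This preserves the hypothesis, and a stable system remains stable when these contracts are deleted from it and from the market.

Call the contracts of $M_1$ \emph{inner}. Give the inner contracts of $m$ the \emph{ranks} $1,\dots,p$, from the worst to the best. The \emph{level} of any other contract of $m$ is the number of inner contracts that are worse for him. Do the same for $w$, with ranks $1,\dots,q$.\smallskip

\emph{Four regions.} For an integer point $z=(\alpha,\beta)$ of $[0,p]\times[0,q]$, let $M_1(z)$ be $M_1$ with an additional autarkic contract of level $\alpha$ for $m$ and one of level $\beta$ for $w$. A stable system of $M_1(z)$ has \emph{type} $\varepsilon\delta$, where $\varepsilon=1$ if $m$ signs an inner contract and $\varepsilon=0$ otherwise, and $\delta$ is defined similarly for $w$. Let $R_{\varepsilon\delta}$ be the set of points $z$ for which $M_1(z)$ has a stable system of type $\varepsilon\delta$. By the hypothesis, these four sets cover the grid. A point stays in $R_{\varepsilon\delta}$ if we decrease $\alpha$ when $\varepsilon=1$, or increase $\alpha$ when $\varepsilon=0$, since the same system remains stable. The same holds for $\beta$ and $\delta$.

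Extend the grid to $[-1,p]\times[-1,q]$. Put the points with $\alpha=-1$ in $R_{10}$ and $R_{11}$, and those with $\beta=-1$ in $R_{01}$ and $R_{11}$. The monotonicity is preserved. The complement of $R_{00}$ is closed downwards. So there is a lattice path $z_r=(\alpha_r,\beta_r)$, $0\le r\le n$, from $(-1,q)$ to $(p,-1)$, with steps $(1,0)$ and $(0,-1)$, such that
\begin{equation}\label{stair}
z\notin R_{00}\quad\Longleftrightarrow\quad z\le z_r\ \mbox{ for some } r.
\end{equation}

\noindent\textbf{Claim.} \emph{There are $s\le t$ such that $z_r\in R_{10}$ for $r<s$, $z_r\in R_{11}$ for $s\le r\le t$, and $z_r\in R_{01}$ for $r>t$.}\smallskip

Indeed, $R_{10}$ meets the path in an initial segment, and $R_{01}$ in a final one. If these leave a gap, then the gap lies in $R_{11}$, and we are done. Suppose that they cover the path. Let $k$ be the last index with $z_k\notin R_{01}$, and $l$ the first with $z_l\notin R_{10}$. They exist, as $z_0\notin R_{01}$ and $z_n\notin R_{10}$, and we have $k<l$. It suffices to find $r\in[k,l]$ with $z_r\in R_{11}$ and put $s=t=r$. So we may assume that $z_k,\dots,z_l$ have no negative coordinates.

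Let $E$ consist of an autarkic contract $a$ of level $\alpha_k$ for $m$, an autarkic contract $b$ of level $\beta_l$ for $w$, and binary contracts $e_k,\dots,e_l$, where $e_r$ has levels $(\alpha_r,\beta_r)$. Order them by
$$
a<_m e_k<_m\dots<_m e_l,\qquad b<_w e_l<_w\dots<_w e_k.
$$
Take a stable system of $M_1+E$. If neither $m$ nor $w$ signs an inner contract, then they sign some $e_r$, for otherwise nobody rejects $e_k$. This gives $z_r\in R_{00}$, contrary to~(\ref{stair}). If only $w$ signs an inner contract, then $m$ signs $a$ and $w$ rejects $e_k$. This gives $z_k\in R_{01}$, which is false. Symmetrically, if only $m$ signs an inner contract, then $z_l\in R_{10}$, which is false too.

So both sign inner contracts, of ranks $x>\alpha_k$ and $y>\beta_l$. Each $e_r$ is rejected, that is, $\alpha_r<x$ or $\beta_r<y$. Let $r$ be the last index in $[k,l]$ with $\alpha_r<x$. If $r=l$, then $\beta_r<y$. If $r<l$, then $\alpha_{r+1}\ge x$, so the step is horizontal and $\beta_r=\beta_{r+1}<y$. In both cases our system is stable in $M_1(z_r)$, whence $z_r\in R_{11}$. The claim is proved.\smallskip

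\emph{Replacing $M_1$.} Let $E'$ consist of contracts $g_0,\dots,g_n$, where $g_r$ involves $m$ when $r\le t$, and involves $w$ when $r\ge s$. Put $g_0<_m\dots<_m g_t$ and $g_s>_w\dots>_w g_n$. Agent $m$ prefers $g_r$ to exactly those contracts of $M_2$ whose level is at most $\alpha_r$. Agent $w$ does the same with $\beta_r$.

Let $S$ be a stable system of $M_2+E'$. Put $\varepsilon=1$ and $\alpha=\alpha_r$ if $m$ signs $g_r$. Otherwise put $\varepsilon=0$, and let $\alpha$ be the level of the contract that $m$ signs. Because of the autarkic contract added at the beginning, $m$ does sign something, and $\alpha\ge0$. Define $\delta$ and $\beta$ similarly. We assert that $(\alpha,\beta)\in R_{\varepsilon\delta}$.

If no $g_r$ is signed, then each of them is rejected. So $\alpha>\alpha_r$ or $\beta>\beta_r$ for every $r$, and $(\alpha,\beta)\in R_{00}$ by~(\ref{stair}). If a binary $g_r$ is signed, then $(\alpha,\beta)=z_r\in R_{11}$. If $m$ signs an autarkic $g_r$, then it is the best of these, $g_{s-1}$, and $g_s$ is rejected by $w$. Hence $w$ signs a contract of $M_2$ of level $\beta\ge\beta_s+1\ge\beta_{s-1}$, and $(\alpha,\beta)\in R_{10}$. The case when $w$ signs an autarkic $g_r$ is symmetric.

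Now take a stable system $T$ of $M_1(\alpha,\beta)$ of type $\varepsilon\delta$. Join the contracts of $T$ lying in $M_1$ with those of $S$ lying in $M_2$. For agents other than $m,w$ nothing changes. Agent $m$ signs exactly one contract. If $\varepsilon=1$, this is his contract in $T$. Its rank exceeds $\alpha$, so it is better than every contract of $M_2$ that he rejected under $S$. If $\varepsilon=0$, this is his contract in $S$. Its level is $\alpha$, so it is better than every inner contract that he rejected under $T$. The same is true for $w$. Thus the joint system is stable.
\end{proof}

To apply this theorem, we must avoid creating odd holes. For this purpose we shall \emph{stretch} a linear agent $w$ along a partition $C(w)=A\sqcup B$. Replace him by three linear agents $w_1,u,w_2$, giving $A$ to $w_1$ and $B$ to $w_2$. Add to the order of $w$ a least element $0$. For each $d\in B\cup\{0\}$ introduce a contract $d^*$ between $w_1$ and $u$, and for each $d\in A$ a contract $d^*$ between $u$ and $w_2$. Identifying $d^*$ with $d$, let $w_1$ and $w_2$ use the order of $w$, and let $u$ use the opposite order.

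\begin{lemma}\label{stretch}
The old contracts in a stable system of the stretched market form a stable system of the original one.
\end{lemma}

\begin{proof}
Suppose that $u$ signs nothing. Then $w_1$ rejects $0^*$, so he signs some $a\in A$. Next, $w_2$ rejects $a^*$, so he signs some $b\in B$ with $b>_w a$. But then nobody rejects $b^*$.

So $u$ signs some $d^*$, say with $w_2$; the other case is symmetric. Then at most one contract of $A\cup B$ is signed, and a contract of $A$ rejected by $w_1$ is rejected by $w$. If $w_2$ rejects $b\in B$, then $b<_w d$, so $u$ prefers $b^*$ to $d^*$. Hence $w_1$ rejects $b^*$, that is, he signs some $a>_w b$. Thus $w$ rejects $b$.
\end{proof}

A \emph{chain} of length $k\ge1$ is a sequence of distinct contracts $c_1,\dots,c_k$ in which two contracts meet if and only if they are consecutive, $m$ participates in $c_1$ only, and $w$ in $c_k$ only. For example, the contracts on a shortest path from $m$ to $w$ form a chain.

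\begin{lemma}\label{chains}
\emph{(a)} If $M_1+M_2$ is standard and both summands have chains, then the lengths of all chains in $M_1$ and $M_2$ have the same parity.

\emph{(b)} Let $M$ be a standard market in which all chains are odd and no contract involves both $m$ and $w$. Then $M+E$ is standard for every elementary $E$.
\end{lemma}

\begin{proof}
(a) A chain of $M_1$ and a chain of $M_2$ together form a hole, unless both have length 1. In either case their total length is even.

(b) Conditions \textbf{N1}--\textbf{N3} are clear. A hole that does not lie in $M$ contains exactly one contract of $E$, which is binary. The rest of the hole is a chain of $M$, so the hole is even.
\end{proof}

\section{Existence of stable contract systems}

Here we prove Theorem~\ref{standard}. We begin with a property of standard markets.

\begin{lemma}\label{basic}
If two non-parallel contracts of a standard market meet in an agent $i$, then any contract meeting both of them involves $i$. The hypergraph of a standard market is normal.
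\end{lemma}

\begin{proof}
By \textbf{N2}, the two contracts have no other common participant. So a third contract meeting both and avoiding $i$ would give a hole of length 3. This proves the first assertion, and it follows that pairwise meeting contracts have a common participant.

By \textbf{N4}, the intersection graph has no induced odd cycle of length at least 5. Suppose that it contains the complement of a cycle $c_1,\dots,c_k$ with $k\ge7$ as an induced subgraph. Then $c_4$ and $c_6$ meet and are not parallel. Each of $c_1,c_2$ meets both of them, yet $c_1$ does not meet $c_2$, contrary to the first assertion. So the graph is perfect, by the strong perfect graph theorem~\cite{CRST}.
\end{proof}

Suppose that Theorem~\ref{standard} is false. Choose a counterexample $M$ for which the triple
$$
(\,|J|,\ \mbox{the number of large contracts},\ |I|\,)
$$
is lexicographically minimal. Then $\Gamma$ is connected. We have $J\ne\emptyset$, by Lemma~\ref{basic} and Theorem~\ref{scarf}. Also $M$ has a large contract. Otherwise the binary contracts form a bipartite graph by \textbf{N4}, and Theorem~\ref{tarski} applies after each autarkic contract is given a dummy partner who always chooses it.

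The next argument is in the spirit of Jacob's theorem on kernels and clique cutsets (see~\cite{PIM}).

\begin{prop}\label{star}
Let $i\in L$ and $j\in J$. Every agent other than $i$ is connected with $j$ by a path containing no contract of $C(i)$.
\end{prop}

\begin{proof}
Let $K$ be the set of agents other than $i$ for which there is no such path, and suppose that $K\ne\emptyset$. A contract outside $C(i)$ has either all or none of its participants in $K$. Call it inner or outer, respectively.

For $A\subseteq C(i)$, let $M_A$ be the market with agents $K\cup\{i\}$ that consists of the inner contracts and those of $A$, the other participants being erased. This market is standard. Indeed, any remaining contracts that shared an erased agent still share $i$, so no new holes appear, and \textbf{N1}--\textbf{N3} are inherited. Since $j$ is absent from $M_A$, it has a stable system.

Put $A_1=C(i)$. Given $A_s$, take a stable system $S_s$ of $M_{A_s}$. If $i$ signs a contract $d_s$ in it, put $A_{s+1}=A_s-\{d_s\}$ and continue. We obtain contracts $d_1,\dots,d_r$ and a last system $S_{r+1}$ in which $i$ signs nothing.

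Let $M'$ be the market with agents $I-K$ that consists of the outer contracts and $d_1,\dots,d_r$, where $i$ has the new order $d_1>\dots>d_r$. It is standard for the same reason, and it is smaller than $M$. Let $S'$ be its stable system. Define $s$ by $d_s\in S'$, putting $s=r+1$ if $i$ signs nothing.

Consider $S'\cup S_s$ in $M$. Each agent of $K\cup\{i\}$ signs the same contracts as in $S_s$, and each other agent the same as in $S'$. The unsigned inner contracts and the unsigned contracts of $A_s$ are rejected as they were under $S_s$. The unsigned outer contracts and $d_1,\dots,d_{s-1}$ were rejected under $S'$ by agents other than $i$, and still are. So $M$ has a stable system, a contradiction.
\end{proof}

\begin{prop}\label{two}
No set of at most two linear agents separates a large contract $c$ from an agent $j\in J$.
\end{prop}

\begin{proof}
For one agent $i$ this follows from Proposition~\ref{star}, applied to a participant of $c$ other than $i$. Suppose that $\{m,w\}\subseteq L$ separates $c$ from $j$. Let $M_1$ consist of $m$, $w$ and the component of $\Gamma-\{m,w\}$ containing $c$. Let $M_2$ consist of $m$, $w$ and everything else. Both markets are standard. Since neither $m$ nor $w$ alone separates $c$ from $j$, both have chains. By Lemma~\ref{chains}(a), all these chains have the same parity.

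Stretch $w$, taking for $A$ and $B$ his contracts in $M_1$ and in $M_2$. Then stretch $w_2$, taking for $A$ his new contracts and for $B$ the old ones. In place of $w$ we get agents $v_0,\dots,v_4$, consecutive ones being joined by parallel binary contracts. The old contracts of $w$ in $M_1$ belong to $v_0$, and those in $M_2$ to $v_4$.

Write the stretched market as a sum $M_1'+M_2'$ whose common agents are $m,v_2$ if the chains were odd, and $m,v_1$ if they were even. Each $M_s'$ is $M_s$ with a pendant path of parallel binary contracts attached. So it is standard, and none of its contracts involves both common agents. In the first case all chains have grown by 2, and in the second by 1 or 3. Hence they are now odd.

By Lemma~\ref{chains}(b), all sums $M_1'+E$ and $M_2'+E$ with $E$ elementary are standard. The former lack the agent $j$. The latter have no new agents of $J$ and fewer large contracts than $M$. By minimality, all of them have stable systems. Theorem~\ref{glue} and Lemma~\ref{stretch} now give a stable system of $M$, a contradiction.
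\end{proof}

On the other hand, small separators do exist. The following \emph{theorem on separation} is proved in Appendix~A.

\begin{theorem}\label{sep}
Let a connected standard market have the property stated in Proposition~\ref{star}. Then any large contract is separated from any $j\in J$ by a set of at most two agents different from $j$.
\end{theorem}

It remains to make the separating agents linear. Fix a large contract $c$ of $M$. Call $j\in J$ \emph{near} if no single agent other than $j$ separates $c$ from $j$. An agent of $J$ at the least distance from $c$ is near, by Proposition~\ref{two}.

Consider all pairs $(j,U)$ in which $j$ is near and $U\subseteq I-\{j\}$ is a set of at most two agents separating $c$ from $j$. Such pairs exist by Theorem~\ref{sep}. Choose one for which the component $X$ of $\Gamma-U$ containing $c$ is smallest, and let $Y$ be the component containing $j$. Since $j$ is near, $U$ consists of two agents $a,b$, and each of them has neighbors in both $X$ and $Y$. By Proposition~\ref{two}, we may assume that $a\in J$. A path from $c$ to $b$ can be continued through $Y$ to $a$. Therefore:
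\begin{itemize}
\item[$(*)$] a set of agents in $X$ that separates $c$ from $a$ also separates $c$ from $b$.
\end{itemize}

The agent $a$ is near. Indeed, another agent separating $c$ from $a$ would lie in $X$. By $(*)$, he would separate $c$ from both $a$ and $b$, and hence from $j$.

Apply Theorem~\ref{sep} to $a$, obtaining a set $U'$. Let $X'$ be the component of $X-U'$ containing $c$, and let $U''$ be the set of its neighbors in $\Gamma$. Then $a\notin U''$. Hence $X'\ne X$ and $U''\subseteq(U'\cap X)\cup\{b\}$. If $U'\subseteq X$, then $b\notin U''$ by $(*)$. Otherwise $|U'\cap X|\le1$. In both cases $|U''|\le2$, and the pair $(a,U'')$ contradicts the minimality of $X$.

Subject to Appendix~A, Theorems~\ref{standard} and~\ref{main} are proved. \hfill$\Box$

\section{Limits of the result}

\emph{Thinness.} This assumption cannot simply be dropped from Theorem~\ref{main}. Let the contracts be the vertices of the complement of a 7-cycle, and let the agents, all linear, be its triangles. Every odd cycle of this hypergraph has a chord. But the graph has an orientation with no directed triangle and no kernel (see~\cite{LM}), and this gives linear orders with no stable system. For arbitrary $L$, the natural candidate for a criterion is the normality of the subdivided hypergraph from Section~3. We do not know whether it is sufficient.\medskip

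\emph{Weak orders.} In view of the reduction in~\cite{DK}, one may ask whether Theorem~\ref{scarf} has an analog for agents who have weak orders and choose all their best contracts. Even total unimodularity of the incidence matrix is not enough for this.\medskip

\noindent\textbf{Example 2.} There are eight contracts and eight agents. Each agent participates in the contracts listed in his weak order:
$$
\begin{array}{llll}
1:\ a>a'\sim d, & 2:\ d>e, & 3:\ b\sim e>b', & 4:\ b>a,\\
1':\ a'>a\sim d', & 2':\ d'>e', & 3':\ b'\sim e'>b, & 4':\ b'>a'.
\end{array}
$$
A contract belongs to a stable system $S$ if and only if none of its participants signs a strictly better one. So $e\in S$ is equivalent to $a\in S$, and $e'\in S$ to $a'\in S$. If $a\in S$, then $a',b,b',e'\notin S$, and nobody rejects $b$. The case $a'\in S$ is symmetric. If $a,a'\notin S$, then $b,b'\in S$, which is impossible. So there is no stable system.

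The incidence graph consists of the 4-cycles $1a1'a'$ and $3b3'b'$ joined by four disjoint paths. Any other induced cycle uses exactly two of these paths and contains four or six contracts. As the degrees are at most 3, an induced subgraph with even degrees is a disjoint union of such cycles and isolated vertices. Its number of edges is thus divisible by 4, and the incidence matrix is totally unimodular by Camion's criterion~\cite{Cam}.

\section*{Appendix}
\appendix

\section{Theorem on separation}

We first recall the result of Chudnovsky and Seymour, in the form given in~\cite[Theorem~6]{Maj}. An \emph{extended strip decomposition} of a graph $G$ consists of a simple graph $F$, whose vertices we call nodes, and a partition of $V(G)$ into possibly empty sets $\eta(o)$, where $o$ runs over the nodes, edges and triangles of $F$. For each edge $e$ and each end $v$ of $e$, a subset $\eta(e,v)\subseteq\eta(e)$ is also given. Write
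$$
Q_v=\bigcup_{e\ni v}\eta(e,v),\qquad B_{uv}=\eta(uv,u)\cap\eta(uv,v).
$$
Two conditions are required:
\begin{itemize}
\item[1)] for distinct edges $e,e'$ at a node $v$, all vertices of $\eta(e,v)$ are adjacent to all vertices of $\eta(e',v)$;
\item[2)] any other edge of $G$ lies within one set $\eta(o)$, or joins $\eta(v)$ to $Q_v$ for a node $v$, or joins $\eta(T)$ to $B_e$ for an edge $e$ of a triangle $T$.
\end{itemize}
The decomposition is \emph{rigid} if all $\eta(e,v)$ are nonempty, and $\eta(v)\ne\emptyset$ for all isolated nodes $v$.

\begin{theorem}[\cite{CS}]\label{tree}
Let $Z\subseteq V(G)$ with $|Z|\ge2$, and suppose that no induced tree of $G$ contains three vertices of $Z$. Then $G$ has a rigid extended strip decomposition in which $F$ has exactly $|Z|$ leaves, and each $z\in Z$ satisfies $\{z\}=\eta(e,v)$ for some leaf $v$ and its edge $e$.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{sep}.} Let $c$ be a large contract and $j\in J$. Keep just one contract from each parallel class, including $c$. This affects neither the hypothesis nor the conclusion. Now two contracts share at most one agent.

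Join two contracts by an edge when they share an agent other than $j$, and let $G$ be the component of this graph containing $c$. Let $Z$ be the set of contracts of $j$ in $G$. By \textbf{N3}, each $z\in Z$ has just one other participant $i_z$. Any path of $\Gamma$ from $c$ to $j$ ends with $i_z,z,j$ for some $z\in Z$. So we may assume that $|Z|\ge3$.

By Lemma~\ref{basic}, two adjacent vertices of $G$ and all their common neighbors share an agent other than $j$. In particular, $G$ contains no \emph{diamond}, that is, no induced $K_4$ minus an edge.

Suppose that an induced tree of $G$ contains three vertices of $Z$. Two of them are joined in the tree by a path with an even number of edges. No inner vertex of this path is in $Z$, because the neighbors of any $z\in Z$ are pairwise adjacent. The ends of the path meet in $j$, so its contracts form an odd hole, contrary to \textbf{N4}. Hence Theorem~\ref{tree} gives a decomposition $(F,\eta)$. As $G$ is connected and the decomposition is rigid, $F$ is connected. Its leaves, at least three in number, correspond bijectively to the elements of $Z$. Call a node \emph{big} if its degree is at least 3.\medskip

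\emph{Removing the triangle sets.} Any triangle $uvw$ of $F$ has a big node, say $u$, with a third edge $ut$. If $B_{uv}$, $B_{uw}$ and $B_{vw}$ were all nonempty, then one vertex from each of them and one from $\eta(ut,u)$ would form a diamond. So one of the three sets is empty. The two other edges of the triangle have a common node, and we move $\eta(uvw)$ into the set of this node. Conditions 1) and 2) are preserved. Thus we may assume that all triangle sets are empty.\medskip

\emph{Special agents.} For a big node $v$, the set $Q_v$ is a clique. Indeed, two non-adjacent vertices of it would lie in the same $\eta(e,v)$, and together with vertices from two other edges at $v$ they would form a diamond. So all contracts of $Q_v$ have a common participant $i_v\ne j$. Call the agents $i_v$ \emph{special}, and the remaining agents other than $j$ \emph{ordinary}.\medskip

\emph{Parts.} The edges of $F$ are partitioned into \emph{branches}. These are paths, possibly closed, whose inner nodes have degree 2 and whose ends are big nodes or leaves. We partition $V(G)$ into \emph{parts} as follows. A branch gives the union of the sets $\eta(o)$ over its edges and its non-big nodes; the \emph{ends} of this part are those of the branch. A big node $v$ gives the part $\eta(v)$, with the single end $v$.

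Each part has at most two ends. An edge of $G$ between different parts lies within $Q_v\cup\eta(v)$ for some big node $v$, and this node is an end of both parts. We establish two properties.\smallskip

(i) \emph{A special agent having a contract in a part $D$ equals $i_v$ for some big end $v$ of $D$.}\smallskip

Let $d\in D$ be a contract of $i_u$, and suppose that $u$ is not an end of $D$. Take three edges $uv_1,uv_2,uv_3$ and contracts $g_s\in\eta(uv_s,u)$. Each $g_s$ lies outside $D$ and is adjacent to $d$. So $g_s\in Q_v$ for some end $v$ of $D$, and necessarily $v=v_s$. Then $D$ has three distinct ends, which is impossible.\smallskip

(ii) \emph{After moving some contracts outside $Z$ to other parts, keeping} (i), \emph{each ordinary agent has contracts in at most one part.}\smallskip

Let an ordinary agent $k$ have contracts in two parts. Two such contracts lie in $Q_v\cup\eta(v)$ for some big $v$. They are not both in $Q_v$, since then they would share $k$ and $i_v$. So one of them is in $\eta(v)$, and the other, $y$, is the only contract of $k$ in $Q_v$. All neighbors of $\eta(v)$ lie in $Q_v$, whence $C(k)\subseteq\eta(v)\cup\{y\}$.

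As $\eta(v)$ is disjoint from $Z$, every path from $k$ to $j$ contains a contract of $Q_v\subseteq C(i_v)$. By the hypothesis of the theorem, $i_v\notin L$. Then \textbf{N3} gives $P(y)=\{i_v,k\}$. Move $y$ to the part $\eta(v)$. This keeps (i), collects all contracts of $k$ in one part, and affects no other ordinary agent. Doing so for every such $k$, we obtain (ii).\medskip

Finally, let $D$ be the part containing $c$. Form $U$ by taking $i_v$ for each big end $v$ of $D$, and $i_z$ for each $z\in Z\cap D$. Such a contract $z$ corresponds to an end of $D$ that is a leaf. So $|U|\le2$, and $j\notin U$. By (i) and (ii), all contracts on a path from $c$ to $j$ avoiding $U$ would lie in $D$. But such a path ends with $i_z,z,j$, where $z\in Z\cap D$, and so it passes through $i_z\in U$. Hence $U$ separates $c$ from $j$. \hfill$\Box$

\end{document}
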